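# Full-Output Conformal Prediction without Complete Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction turns a learned mean and covariance into ellipsoidal prediction sets, provided the calibration responses are fully observed. When each of $k$ outputs is recorded only with probability $p$, complete responses are exponentially rare, and the standardized residuals designed for this setting guarantee coverage only of the recorded coordinates. In this work, we show that the whole vector can be covered at vanishing cost. For a large class of covariance models and for every data distribution, we construct sets with finite-sample coverage of the full output. Their normalized volume is within a factor $1+\widetilde O(k^{-1/2})$ of that of an oracle ellipsoid calibrated on infinitely many complete responses. With $n$ calibration points, the oracle's coverage level exceeds ours by $\widetilde O(n^{-1/2})$ if $p\ge 1/2$, and by $\widetilde O(n^{-p/(2-2p)})$ otherwise. We prove that these rates are optimal up to logarithms. We also prove that the shape of the set must change: any method that only recalibrates the radius of the ellipsoid loses a factor $1+\Omega(1/\log n)$.

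## 1 Introduction

Conformal prediction converts a fitted model into prediction sets that are valid under any data distribution (Vovk et al., 2005). For a response $Y\in\mathbb R^k$, Braun, Berta, Jordan and Bach (2025) learn a mean $f$ and a local covariance $\Sigma$, and calibrate the standardized residual
$$S(x,y)=\|\Sigma(x)^{-1/2}(y-f(x))\|.$$
They also treat calibration responses with missing coordinates, by scoring the observed part. Their guarantee then concerns only the observed part of the test response. They point out that their set for the full response has no guarantee, and in their experiments it covers as little as $81\%$ at a nominal level of $90\%$.

The obvious repairs are expensive. Waiting for complete responses takes $p^{-k}$ samples per calibration point. A product of intervals ignores correlations, and its normalized volume is too large by a factor of order $\sqrt{\log k}$ even for standard Gaussian noise.

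In this paper, we determine the price of covering the full output from incomplete data. We assume nothing about the law of $(X,Y)$, and the fitted model may be wrong. The price per output dimension tends to zero as $k$ grows. The reason is that the residuals whose score cannot be estimated from a random subset of coordinates fill very little volume, so the prediction set can afford to include them.

**Summary of contributions.** We:

- Construct valid sets for the full output that nearly match the volume of the complete-data oracle at every $x$. They also have conditional coverage under unimodal elliptical models (Section 2).
- Design scores that can be estimated from a single incomplete response, including for dense precision matrices (Section 3).
- Prove matching lower bounds, and show that recalibrating the radius cannot attain them (Section 4).
- Extend the result to mechanisms under which no response is ever complete and the law of $Y$ is not identifiable (Section 5).

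**Related work.** Cauchois et al. (2022) show that covering the true label from partial labels forces uninformative sets when the masking mechanism is arbitrary, and therefore adopt a weaker notion of coverage. Our result shows what randomness of the mask makes possible. Other conformal methods address candidate label sets (Javanmardi et al., 2023), missing features (Zaffran et al., 2023), or entries and functionals of one partially observed matrix (Gui et al., 2023; Lee et al., 2026). We know of no earlier volume guarantee for the full output in our setting.

Estimating the probability of a binary string from erased samples is called lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) found its optimal rate and the transition at $p=1/2$. Our exponent in $n$ is theirs: Lemma 2.3 is an explicit form of their estimator, and Theorem 4.2(a) adapts their lower bound. These tools handle boxes, and our main task is to pass to ellipsoids. Kou et al. (2027) show that erasures can make learning a halfspace exponentially more costly. With complete data, Gao et al. (2025) compete with the best ball within a factor $1+\widetilde O(k^{-1/2})$ by outputting a different shape. Their obstruction is computational, whereas ours is statistical.

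Our scores build on inverse probability weighting (Horvitz and Thompson, 1952), debiased quadratic forms (Loh and Wainwright, 2012), and the lasso correction of outlying cells (Raymaekers and Rousseeuw, 2021). Calibration through a confidence bound follows Bates et al. (2021).

**Background on conformal prediction.** We treat $f$ and $\Sigma$ as fixed, having been trained on separate data. Split conformal prediction thresholds $S$ at an empirical quantile. Its population version is our oracle,
$$C^\star_\gamma(x)=\{y:S(x,y)\le q(\gamma)\},\qquad q(\gamma)=\inf\{q:\mathbb P(S(X,Y)\le q)\ge\gamma\},$$
with $C^\star_\gamma=\mathbb R^k$ for $\gamma\ge1$. We compare sets by their normalized volume $\operatorname{vol}^{1/k}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $z(\mathcal O)$ for the restriction of $z$ to $\mathcal O\subseteq[k]$, and $F_m$ for the $\chi^2_m$ distribution function. A *$p$-mask* contains each index independently with probability $p\in(0,1)$. The positive constants $c,C$ may change from line to line.

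## 2 Calibration from incomplete outputs

### 2.1 Method

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $n\ge3$. Let $\mathcal O_i$ be independent $p$-masks, independent of these pairs, with $p$ known. We observe $\mathcal D=(X_i,\mathcal O_i,Y_i(\mathcal O_i))_{i\le n}$. The following assumption concerns only the fitted model, which the user chooses.

**Assumption 2.1.** For every $x$, we are given a factorization $\Sigma(x)=D\Gamma D$, where $D$ is positive diagonal and
$$\Gamma=A^{-1}+VV^\top,\qquad V\in\mathbb R^{k\times r},\qquad \Lambda^{-1}I\preceq A^{-1}\preceq\Gamma\preceq\Lambda I .$$
The matrix $A$ satisfies one of two conditions:

- **(S)** $A=B^\top B$ for a square matrix $B$ with at most $d$ nonzero entries in each row and column.
- **(W)** $I\preceq A\preceq\kappa I$.

The matrices depend measurably on $x$. The numbers $0\le r\le k$, $\Lambda$, $d$ and $\kappa$ do not depend on $x$.

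Condition (S) with $d=1$ is the diagonal plus low-rank model that Braun et al. use for large $k$. Larger $d$ covers block-diagonal and autoregressive models, including random walks. Condition (W) allows arbitrary dense correlations. The overall conditioning $\Lambda$ enters only through $L=\log(nk\Lambda)$. Set
$$\beta=\min\Big\{\frac12,\frac{p}{2(1-p)}\Big\},\qquad \varepsilon=C_1\sqrt L\,n^{-\beta},\qquad \delta=C_2L^{5/2}\sqrt{\frac{1+r}{k}} .$$
Here $C_1$ is a sufficiently large constant depending only on $p$, and $C_2$ is one depending only on $(p,d)$ or $(p,\kappa)$.

We work with the residual $Z=D(X)^{-1}(Y-f(X))$ and the sets
$$E=\{z:z^\top\Gamma^{-1}z\le k\},\qquad \mathcal B=[-\rho,\rho]^k,\qquad \rho=\sqrt{k\Lambda},$$
usually suppressing the dependence on $x$. Thus $S\le t\sqrt k$ if and only if $Z\in tE$, and
$$[-\Lambda^{-1/2},\Lambda^{-1/2}]^k\subseteq E\subseteq\mathcal B. \tag{1}$$

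The first ingredient tests membership in $E$ for points of the box $\mathcal B$. It is constructed in Section 3.

**Proposition 2.2.** *For each $x$, there are a set $K$ with $E\subseteq K\subseteq\mathcal B$ and $\operatorname{vol}K\le e^{k\delta/2}\operatorname{vol}E$, and a test $T(\mathcal O,z(\mathcal O))\in\{0,1\}$, such that over a $p$-mask $\mathcal O$,*
$$\mathbb P(T=1)\ge1-1/n\ \text{ for all } z\in E,\qquad \mathbb P(T=1)\le1/n\ \text{ for all } z\in\mathcal B\setminus K .$$

No such test can work outside the box, because a single huge coordinate may be hidden. The second ingredient cancels such points on average.

**Lemma 2.3.** *There is a function $g:\{0,1,\dots\}\to\mathbb R$ with $|g|\le C_p\,n^{1/2-\beta}$ and*
$$\big|\mathbb E\,g(\mathrm{Bin}(N,p))-\mathbf 1\{N=0\}\big|\le n^{-\beta}\qquad\text{for all }N\ge0 .$$

The procedure has three steps.

1. **Candidate scales.** For $i\le n/2$, let $m_i=\|Z_i(\mathcal O_i)\|_\infty$, with $m_i=0$ if $\mathcal O_i$ is empty. Let $\mathcal T$ consist of the numbers $m_i\rho^{-1}(1+1/k)^j$ for integers $0\le j\le\lceil2k\log(\Lambda\sqrt k)\rceil$.

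2. **Signed votes.** For $t\in\mathcal T$ and $i>n/2$, put $z=Z_i/t$ and $\mathcal O'=\{j\in\mathcal O_i:|z_j|\le\rho\}$. For $t=0$, read $0/0$ as $0$ and other quotients as infinite. Using the test for $X_i$, set
$$W_i(t)=g(|\mathcal O_i\setminus\mathcal O'|)\;T(\mathcal O',z(\mathcal O')).$$

3. **Prediction set.** Let $\hat t$ be the smallest $t\in\mathcal T$ for which the average $\overline W(t)$ is at least $1-\alpha+\varepsilon/4$. Return
$$\widehat C(x)=f(x)+\hat t\,D(x)\big(K(x)\cup e^{\delta/2}E(x)\big).$$
If no such $t$ exists, or if $\varepsilon\ge\alpha$, return $\mathbb R^k$.

### 2.2 Theoretical guarantees

The following is our main result. All proofs are in Appendix I.

**Theorem 2.4.** *Under Assumption 2.1, for every law of $(X,Y)$ and every $\alpha\in(0,1)$, an independent test pair satisfies $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$. Moreover, with probability at least $1-1/n$ over $\mathcal D$:*

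*(i) $\mathbb P(Y\in\widehat C(X)\mid\mathcal D)\ge1-\alpha$.*

*(ii) For every $x$,*
$$\operatorname{vol}\big(\widehat C(x)\big)^{1/k}\le e^{\delta}\operatorname{vol}\big(C^\star_{1-\alpha+\varepsilon}(x)\big)^{1/k}.$$

*(iii) If $\Sigma(X)^{-1/2}(Y-f(X))$ is independent of $X$ and has a density that is a nonincreasing function of the norm, then $\mathbb P(Y\in\widehat C(X)\mid X,\mathcal D)\ge1-\alpha$ almost surely.*

The sample size needed for a given $\varepsilon$ grows only polylogarithmically with $k$. If $n$ and $\Lambda$ are polynomial in $k$ and $r=o(k/\log^5k)$, then $\delta\to0$. For $p\ge1/2$, the slack $\varepsilon$ has, up to $\sqrt L$, the order that guarantee (i) requires even with complete data.

## 3 Clipped standardized residuals

Consider a network of $k$ sensors with $\Sigma=I$. If every sensor has an error of order one, a random subset of them determines $\|z\|^2$ to within about $\sqrt k$. If one sensor carries the whole error, the subset may reveal nothing. Clipping each contribution removes the second case, and it barely changes the volume of the sublevel sets inside $\mathcal B$.

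**Method.** Let $Q(z)=z^\top Az$. We define a score $H(z)$ and an estimate $\widehat H(z)$ that uses only $\mathcal O$ and $z(\mathcal O)$.

Under (S), let $N_i$ be the support of row $i$ of $B$, and let $\tau^2=2\log(2k^2\Lambda)$. Set
$$H(z)=\sum_i\min\{(Bz)_i^2,\tau^2\},\qquad \widehat H(z)=\sum_{i:\,N_i\subseteq\mathcal O}p^{-|N_i|}\min\{(Bz)_i^2,\tau^2\}.$$

Under (W), the whitened coordinates are generally unobservable. Clipping the original coordinates can increase $Q$ by order $k$, since it destroys cancellations. We let a lasso restore the clipped part, and offset its penalty by a reward for large coordinates. Define
$$\theta=\tfrac1{320},\quad \lambda=\log(4k\Lambda),\quad a=\sqrt{32\lambda},\quad \nu=\kappa/p,\quad u=\nu\sqrt{2\log(16\nu^2/\theta^2)},$$
and the thresholds $\tau_i=40\kappa\lambda\,2^i$ for $1\le i\le M=\lceil16u/\theta\rceil$. For a threshold $\tau$, let $c$ be $z$ with its coordinates clipped to $[-\tau,\tau]$, and put
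$$\hat c_j=\frac{c_j}{p}\mathbf 1\{j\in\mathcal O\},\qquad \varphi(c)=\sum_jc_j^2\mathbf 1\{|c_j|>a\},\qquad \hat\varphi=\frac1p\sum_{j\in\mathcal O}c_j^2\mathbf 1\{|c_j|>a\}.$$
Take $H=\min_iH_{\tau_i}$ and $\widehat H=\min_i\widehat H_{\tau_i}$, where
$$H_\tau(z)=\min_{s\in\mathbb R^k}\big\{Q(c+s)+2u\tau\|s\|_1-2\theta\|s\|^2\big\}-2\theta\varphi(c),$$
$$\widehat H_\tau(z)=\min_{s\in\mathbb R^k}\big\{Q(\hat c+s)+4u\tau\|s\|_1-\theta\|s\|^2\big\}-(1-p)\sum_jA_{jj}\hat c_j^2-\theta\hat\varphi .$$
Both programs are strongly convex. We use several thresholds because the reward pays for the penalty only on average over them.

**Lemma 3.1.** *In either case, let $1\le\ell\le k$ and $\Delta=CL^2\sqrt{k\ell}$, with $C$ large enough in terms of $(p,d)$ or $(p,\kappa)$. Then:*

*(a) If $Q(z)\le k+3$, then $\mathbb P(\widehat H(z)>k+\Delta)\le e^{-\ell}$.*

*(b) For every $z$, $\mathbb P(\widehat H(z)<H(z)-\Delta)\le e^{-\ell}$.*

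*(c) $\int_{2\mathcal B}e^{-H/2}\le C\int_{\mathbb R^k}e^{-Q/2}$.*

To include the low-rank part, let
$$\mathcal N=\{Vv:v\in(k\Lambda)^{-1}\mathbb Z^r,\ \|v\|\le\sqrt k\},\qquad \ell=\log(n|\mathcal N|),$$
with $\mathcal N=\{0\}$ if $r=0$. The test and the set of Proposition 2.2 are
$$T=\mathbf 1\Big\{\min_{\mu\in\mathcal N}\widehat H(z-\mu)\le k+\Delta\Big\},\qquad K=\Big\{z\in\mathcal B:\min_{\mu\in\mathcal N}H(z-\mu)\le k+2\Delta\Big\}.$$
If $\ell>k$, we take $T=1$ and $K=\mathcal B$ instead. For fixed $r$, the procedure evaluates a number of scores polynomial in $n$, $k$ and $\Lambda$.

## 4 The price of missing outputs

In this section there are no features, $f=0$, and constants depend only on $\alpha$ and $p$. For $\Sigma=I$, Braun et al. compute the conformal quantile $\hat q$ of the scores $F_{|\mathcal O_i|}(\|Y_i(\mathcal O_i)\|^2)$ and propose the set $C_{\rm full}=\{y:F_k(\|y\|^2)\le\hat q\}$. Its undercoverage can be arbitrarily severe, even when the mean and covariance are exactly right.

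**Proposition 4.1.** *Fix $n\ge1/\alpha$ and $\gamma\in(0,1)$. There are laws with mean $0$ and covariance $I_k$ for which $\limsup_{k\to\infty}\mathbb P(Y\in C_{\rm full})\le\gamma$.*

We next consider all procedures, possibly randomized, and let $\varepsilon,\delta\ge0$ be arbitrary finite numbers. Call a procedure *$(\varepsilon,\delta)$-accurate* for a model $\Sigma$ if, under every law of $Y$, each of conclusions (i) and (ii) of Theorem 2.4 holds with probability at least $3/4$.

**Theorem 4.2.** *Let $n\ge C$ and $k\ge C\log^3n$. Every $(\varepsilon,\delta)$-accurate procedure for $\Sigma=I$ satisfies:*

*(a) $\varepsilon\ge c\,n^{-\beta}/\log n$.*

*(b) If $\varepsilon\le c/\sqrt{\log n}$, then $\delta\ge c/\sqrt{k\log n}$.*

*(c) If $\varepsilon\le c/\sqrt{\log n}$ and the output always has the form $\{S\le\hat q\}$, then $\delta\ge c/\log n$.*

*In addition:*

*(d) There is a model satisfying (S) with $d=O(\log(nk))$, $r=0$ and $\Lambda=(nk)^2$, for which $(\varepsilon,\delta)$-accuracy with $\varepsilon\le\alpha/2$ forces $\delta\ge c$.*

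Parts (a) and (b) show that both rates in Theorem 2.4 are optimal up to logarithms when $r$ is bounded. Part (c) explains why we change the shape of the set: when $n$ is polynomial in $k$, the best choice of radius pays $\Omega(1/\log k)$ instead of $\widetilde O(k^{-1/2})$.

Part (d) shows that some restriction on the model is necessary. Our proof gives $C_2=O(d\,p^{-d})$ under (S). So for bounded $r$ and for $n,\Lambda$ polynomial in $k$, the price vanishes when $d$ is a small multiple of $\log k$, and need not vanish when it is a large multiple.

## 5 Other missingness mechanisms

Sensors may differ in reliability, and the number of failures may vary from day to day. Both situations reduce to Section 2 by discarding some observations.

**Method.** Suppose first that, given $(X,Y)$, coordinates are observed independently with known probabilities $p_j(X)\ge p$. Keeping each observed coordinate with probability $p/p_j(X)$ produces an exact $p$-mask.

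Suppose next that $\mathcal O$ is independent of $(X,Y)$ and has an unknown permutation-invariant law. Choose $p,\gamma>0$ and keep the $n'$ points with $|\mathcal O_i|\ge(p+\gamma)k$. For each, draw a size from $\mathrm{Bin}(k,p)$ and retain a uniform subset of $\mathcal O_i$ of that size, whenever this is possible. Viewing both sets as initial segments of a random permutation couples the result with a $p$-mask. By Hoeffding's inequality, the coupling fails for some point with probability at most $ne^{-2\gamma^2k}$. Conditionally on $n'\ge3$, Theorem 2.4 therefore holds with $n'$ in place of $n$, up to this additional failure probability.

This covers the completely random mechanism in the experiments of Braun et al., where between $1$ and $k-1$ outputs are removed. If that number is uniform, the choice $p=1/2$, $\gamma=1/4$ keeps about a quarter of the data. No response is ever complete here, and the law of $Y$ is not identifiable: the uniform laws on sign vectors of even and of odd parity generate the same observations.

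## 6 Conclusions

Calibration data in which no response is complete suffice to cover the full output with nearly the normalized volume of the complete-data oracle, under every distribution. The optimal price is $\widetilde\Theta(k^{-1/2})$ in normalized volume and $\widetilde\Theta(n^{-\beta})$ in coverage level.

The volume guarantee is informative only for large $k$, and we have not evaluated the method numerically. Under (W), the constant $C_2=\exp(O(\nu\sqrt{\log2\nu}))$, with $\nu=\kappa/p$, is very large. We do not know whether it can be made polynomial in $\kappa$, or whether the dependence on $r$ is optimal.

## References

- Bates, S., Angelopoulos, A., Lei, L., Malik, J., Jordan, M. I. (2021). Distribution-free, risk-controlling prediction sets. *Journal of the ACM*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Braun, S., Berta, E., Jordan, M. I., Bach, F. (2025). Multivariate standardized residuals for conformal prediction. arXiv:2507.20941.
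- Cauchois, M., Gupta, S., Ali, A., Duchi, J. (2022). Predictive inference with weak supervision. arXiv:2201.08315.
- Dvir, Z., Rao, A., Wigderson, A., Yehudayoff, A. (2012). Restriction access. *ITCS*.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*.
- Gao, C., Shan, L., Srinivas, V., Vijayaraghavan, A. (2025). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
- Gui, Y., Barber, R. F., Ma, C. (2023). Conformalized matrix completion. *NeurIPS*.
- Horvitz, D. G., Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
- Javanmardi, A., Sale, Y., Hofman, P., Hüllermeier, E. (2023). Conformal prediction with partially labeled data. arXiv:2306.01191.
- Kou, Y., Wang, Y., Meka, R. (2027). Learning with erasures. arXiv:2612.39885.
- Lee, C., Kim, K., Jung, S. (2026). Conformalized projection intervals for downstream functionals of partially observed matrices. arXiv:2612.17009.
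- Loh, P.-L., Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. *Annals of Statistics*.
- Moitra, A., Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Polyanskiy, Y., Suresh, A. T., Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Raymaekers, J., Rousseeuw, P. J. (2021). Handling cellwise outliers by sparse regression and robust covariance. *Journal of Data Science, Statistics, and Visualisation*.
- Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zaffran, M., Dieuleveut, A., Josse, J., Romano, Y. (2023). Conformal prediction with missing values. arXiv:2306.02732.

## Appendix I. Proofs

Besides the inequalities of Hoeffding and McDiarmid, we use three facts.

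- **(F1)** If $G$ is a convex $\sigma$-Lipschitz function of independent variables in $[0,1]$, or any $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(G>\mathbb EG+x)\le e^{-x^2/(2\sigma^2)}$ for $x>0$ (Boucheron et al., 2013, Theorems 6.10 and 5.6).
- **(F2)** If $\xi$ has independent centered coordinates bounded by $\sigma$, and $\ell\ge1$, then with probability at least $1-e^{-\ell}$ we have $|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi|\le C\sigma^2(\|A\|_F\sqrt\ell+\|A\|\ell)$ (Rudelson and Vershynin, 2013, Theorem 1.1).
- **(F3)** If $\mathbb P(|\zeta|>x)\le2e^{-x^2/(2\sigma^2)}$ for all $x>0$, then $\mathbb E(|\zeta|-v)_+^2\le4\sigma^2e^{-v^2/(2\sigma^2)}$ for $v\ge0$. This follows by integrating the tail.

### I.1 Proof of Lemma 3.1 under (S)

We have $\mathbb E\widehat H=H\le Q$. Adding one index to $\mathcal O$ changes $\widehat H$ by at most $d\,p^{-d}\tau^2$. McDiarmid's inequality gives (a) and (b) whenever $\Delta\ge3+d\,p^{-d}\tau^2\sqrt{k\ell/2}$.

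On $2\mathcal B$ we have $\|Bz\|_\infty\le\sqrt\Lambda\|z\|\le2k\Lambda$. Substituting $w=Bz$ gives
$$\int_{2\mathcal B}e^{-H/2}\le\frac{(\sqrt{2\pi}+4k\Lambda e^{-\tau^2/2})^k}{|\det B|}=\frac{(\sqrt{2\pi}+2/k)^k}{|\det B|}\le e\int e^{-Q/2}.\qquad\square$$

### I.2 Proof of Lemma 3.1 under (W)

Every threshold satisfies $a<80\kappa\lambda\le\tau\le CL$. Put $\ell'=\ell+\log(2M)$, so that $\ell'\le C\ell\le Ck$.

**Step 1: expansion.** Fix $\tau$ and let $\xi=\hat c-c$. Its coordinates are independent, centered and bounded by $\tau/p$. Expanding the square gives
$$\widehat H_\tau=\min_s\{\Psi_\tau(s)+2s^\top A\xi\}+R, \tag{2}$$
where
$$\Psi_\tau(s)=Q(c+s)+4u\tau\|s\|_1-\theta\|s\|^2-\theta\varphi(c),$$
$$R=\big[Q(\xi)-\mathbb EQ(\xi)\big]+2c^\top A\xi-\Big[(1-p)\sum_jA_{jj}\hat c_j^2-\mathbb EQ(\xi)\Big]-\theta\big[\hat\varphi-\varphi(c)\big].$$
Since $\mathbb EQ(\xi)=\frac{1-p}p\sum_jA_{jj}c_j^2$, the last three terms of $R$ form a centered affine function of the indicators $\mathbf 1\{j\in\mathcal O\}$. Its coefficient vector has norm at most $C\tau^2\sqrt k$, because $\|Ac\|\le\kappa\tau\sqrt k$. Hoeffding's inequality and (F2), with $\|A\|_F\le\kappa\sqrt k$, give
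$$|R|\le C\tau^2\sqrt{k\ell}\quad\text{with probability at least }1-e^{-\ell'}. \tag{3}$$

**Step 2: part (a).** Take $s=z-c$. A coordinate with $|z_j|=x\le a$ contributes nothing to $\Psi_\tau(s)-Q(z)$. One with $x>a$ contributes
$$4u\tau(x-\tau)_+-\theta(x-\tau)_+^2-\theta\min\{x,\tau\}^2\le4u\tau x\,\mathbf 1\{\tau<x\}-\theta x^2/2 .$$
The thresholds are dyadic, so the sum of these bounds over $\tau_1,\dots,\tau_M$ is at most $8ux^2-M\theta x^2/2\le0$. Hence some threshold, depending on $z$ but not on $\mathcal O$, has $\Psi_\tau(z-c)\le Q(z)\le k+3$.

For this threshold, $\|As\|\le\kappa\|z\|\le2\kappa\sqrt k$. Hoeffding's inequality gives $2s^\top A\xi\le C\tau\sqrt{k\ell}$ with probability at least $1-e^{-\ell'}$. Together with (2) and (3), this proves (a).

**Step 3: part (b).** Let $G$ be the Euclidean distance from $A\xi$ to $[-u\tau,u\tau]^k$. For every $s$,
$$-2s^\top A\xi\le2u\tau\|s\|_1+2\|s\|G\le2u\tau\|s\|_1+\theta\|s\|^2+G^2/\theta . \tag{4}$$
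We bound $\mathbb EG^2=\sum_j\mathbb E(|(A\xi)_j|-u\tau)_+^2$. By Hoeffding's inequality, (F3) applies to $(A\xi)_j$ with $\sigma_j^2=p^{-2}\sum_lA_{jl}^2c_l^2$. Let $v_j=\kappa^{-2}\sum_lA_{jl}^2c_l^2\mathbf 1\{|c_l|>a\}$. The rows and columns of $A$ have norm at most $\kappa$, so
$$\sigma_j^2\le\nu^2\min\{\tau^2,a^2+v_j\},\qquad\sum_jv_j\le\varphi(c).$$

- If $v_j\le a^2$, the $j$th term is at most $8\nu^2a^2e^{-u^2\tau^2/(4\nu^2a^2)}\le8\nu^2a^2/k$, because $u\ge\nu$ and $\tau^2/(4a^2)\ge50\lambda$.
- If $v_j>a^2$, it is at most $8\nu^2v_je^{-u^2/(2\nu^2)}=\theta^2v_j/2$.

Thus $\mathbb EG^2\le\theta^2\varphi(c)/2+8\nu^2a^2$. As a function of the mask indicators, $G$ is convex and $\nu\tau$-Lipschitz. By (F1), with probability at least $1-e^{-\ell'}$,
$$G^2\le2\,\mathbb EG^2+4\nu^2\tau^2\ell'\le\theta^2\varphi(c)+C\tau^2\ell .$$
Inserting this bound, (3) and (4) into (2) yields $\widehat H_\tau\ge H_\tau-\Delta$. A union bound over the $M$ thresholds proves (b).

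**Step 4: a lower bound on $H_\tau$.** Let $\psi(w)=\sum_j(|w_j|-a/4)_+^2$ and $\Phi=Q-\psi/4$. For $w=c+s$, we claim that
$$\max\{\|s\|^2,\varphi(c)\}\le16\psi(w)+2\tau\|s\|_1 . \tag{5}$$
We check this coordinatewise, using $4w_j^2\le16(|w_j|-a/4)^2$ for $|w_j|\ge a/2$.

- If $|s_j|\le2\tau$, then $s_j^2\le2\tau|s_j|$. Otherwise $|w_j|\ge|s_j|/2\ge a/2$, and $s_j^2\le4w_j^2$.
- Suppose $|c_j|>a$. If $|s_j|\ge|c_j|/2$, then $c_j^2\le2\tau|s_j|$. Otherwise $|w_j|\ge|c_j|/2\ge a/2$, and $c_j^2\le4w_j^2$.

Let $J=\{j:|z_j|>\tau\}$, so that $\varphi(c)\ge\tau^2|J|$. Apply (5) to $2\theta\|s\|^2+3\theta\varphi(c)$ and use $80\theta=1/4$. At the minimizer $s$ defining $H_\tau$, we obtain
$$H_\tau(z)\ge\Phi(c+s)+\tau\|s\|_1+\theta\tau^2|J| .$$

We now discretize $s$ by random rounding, as in Maurey's method. Round each $s_j$ independently and without bias to an adjacent integer $\tilde s_j$. Then $\mathbb E|\tilde s_j|=|s_j|$ and $\operatorname{Var}\tilde s_j\le|s_j|$. Let $U$ be an independent vector, uniform on $[-\frac12,\frac12]^J$ and zero outside $J$. Since $\psi$ is convex and $A\preceq\kappa I$,
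$$\mathbb E\,\Phi(c+\tilde s+U)\le\Phi(c+s)+\kappa\|s\|_1+\kappa|J| .$$
Consequently, some $m\in\mathbb Z^k$ satisfies
$$H_\tau(z)\ge\mathbb E_U\Phi(c+m+U)+(\tau-\kappa)\|m\|_1+(\theta\tau^2-\kappa)|J| .$$
Both $\tau-\kappa$ and $\theta\tau^2-\kappa$ exceed $18\lambda$. Jensen's inequality gives
$$e^{-H_\tau(z)/2}\le e^{-9\lambda|J|}\sum_{m\in\mathbb Z^k}e^{-9\lambda\|m\|_1}\,\mathbb E_Ue^{-\Phi(c+m+U)/2}. \tag{6}$$

**Step 5: part (c).** Integrate (6) over the points of $2\mathcal B$ with a given set $J$ and given signs on $J$. The right side does not depend on $z(J)$, whose range has volume at most $(2\rho)^{|J|}$. For each $m$, the integral over $z(J^c)$ and $U$ is at most $\int e^{-\Phi/2}$. Summing over $J$, the signs and $m$,
$$\int_{2\mathcal B}e^{-H_\tau/2}\le(1+4\rho e^{-9\lambda})^k(1+4e^{-9\lambda})^k\int e^{-\Phi/2}\le e^2\int e^{-\Phi/2}.$$
Finally, $\int e^{-\Phi/2}=\mathbb E\,e^{\psi(\zeta)/8}\int e^{-Q/2}$ with $\zeta\sim N(0,A^{-1})$. Since $A^{-1}\preceq I$, (F3) gives $\mathbb E\psi(\zeta)\le4ke^{-a^2/32}\le1$. The function $\sqrt\psi$ is the distance to a cube, so (F1) gives $\mathbb P(\sqrt{\psi(\zeta)}>1+x)\le e^{-x^2/2}$. Using $\psi\le2+2(\sqrt\psi-1)_+^2$, we get $\mathbb E\,e^{\psi(\zeta)/8}\le2e^{1/4}<3$. Summing over the thresholds proves (c) with constant $3e^2M$. $\square$

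### I.3 Proof of Proposition 2.2

We have $|\mathcal N|\le(3k^{3/2}\Lambda)^r$, so $1\le\ell\le C(1+r)L$. If $\ell>k$, then (1) gives $\log(\operatorname{vol}\mathcal B/\operatorname{vol}E)\le kL\le k\delta/2$, which suffices. Assume now that $\ell\le k$.

For $z\in E$, put $v=V^\top\Gamma^{-1}z$. Then $z-Vv=A^{-1}\Gamma^{-1}z$, and
$$\|v\|^2+Q(z-Vv)=z^\top\Gamma^{-1}z\le k .$$
Round $v$ toward zero to a grid point $v'$, and let $\mu=Vv'\in\mathcal N$. Since $\|A\|\le\Lambda$ and $\|V\|^2\le\Lambda$, we have $Q(Vv-\mu)\le1/k$. Hence $Q(z-\mu)\le(\sqrt k+1/\sqrt k)^2\le k+3$. By Lemma 3.1(a), the test accepts with probability at least $1-1/n$.

For $z\in\mathcal B\setminus K$, Lemma 3.1(b) bounds the acceptance probability by $|\mathcal N|e^{-\ell}=1/n$. These two bounds also imply $E\subseteq K$.

Since $\mathcal N\subseteq\mathcal B$, Markov's inequality, Lemma 3.1(c) and Stirling's formula give
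$$\operatorname{vol}K\le|\mathcal N|e^{k/2+\Delta}\int_{2\mathcal B}e^{-H/2}\le C|\mathcal N|e^{\Delta}\frac{(2\pi e)^{k/2}}{\sqrt{\det A}}\le C\sqrt k\,|\mathcal N|e^{\Delta}\operatorname{vol}\{Q\le k\}.$$
The last set is contained in $E$. The logarithm of the prefactor is at most $CL^2\sqrt{k\ell}\le k\delta/2$. $\square$

### I.4 Proof of Lemma 2.3

For $p\ge1/2$, the function $g(m)=(1-1/p)^m$ is bounded by one and exactly unbiased (Dvir et al., 2012). For $p<1/2$, let $b=2\beta\log n$ and
$$g(m)=\frac1{2\pi i}\int_{\Re\zeta=1/(2p)}\Big(1-\frac1{p\zeta}\Big)^m\frac{e^{b(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta ,$$
which is real by conjugation. On this line $|1-1/(p\zeta)|=1$, so $|g|\le C_pe^{b(1/(2p)-1)}=C_pn^{1/2-\beta}$.

Averaging over $m\sim\mathrm{Bin}(N,p)$ replaces the first factor by $(1-1/\zeta)^N$. The integrand is then $O(|\Im\zeta|^{-2})$ in the strip $1/2\le\Re\zeta\le1/(2p)$, so we may move the contour to $\Re\zeta=1/2$. The residue at $\zeta=1$ is $\mathbf 1\{N=0\}$. On the new line $|1-1/\zeta|=1$, so the remaining integral has modulus at most
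$$\frac{e^{-b/2}}{2\pi}\int_{\mathbb R}\frac{dy}{1/4+y^2}=n^{-\beta}.\qquad\square$$

### I.5 Proof of Theorem 2.4

We may assume $\varepsilon<\alpha$.

**A good candidate exists.** The event $q(1-\alpha+\varepsilon/2)\le S\le q(1-\alpha+\varepsilon)$ has probability at least $\varepsilon/2$. Hence, except with probability $(1-p\varepsilon/2)^{\lfloor n/2\rfloor}\le1/(2n)$, some point $i\le n/2$ satisfies it and has $m_i=\|Z_i\|_\infty$. By (1), its score $S_i$ satisfies $m_i/\rho\le S_i/\sqrt k\le m_i\sqrt\Lambda$. So $\mathcal T$ contains a number $t_0$ with $S_i\le t_0\sqrt k\le(1+1/k)S_i$. Therefore
$$\mathbb P(Z\in t_0E)\ge1-\alpha+\varepsilon/2,\qquad t_0\sqrt k\le(1+1/k)\,q(1-\alpha+\varepsilon). \tag{7}$$
Here and below, probabilities involving $Z$ are over a test pair, given $\mathcal D$.

**The votes are accurate.** Fix $t$ and condition on $(X_i,Y_i)$. Let $N$ be the number of coordinates of $z=Z_i/t$ outside $[-\rho,\rho]$. The two factors of $W_i(t)$ depend on disjoint parts of the mask, so they are independent. By Lemma 2.3, the conditional mean of $W_i(t)$ is within $n^{-\beta}$ of $\mathbf 1\{N=0\}\,\mathbb P(T=1)$. When $N=0$, we have $z\in\mathcal B$ and $\mathcal O'=\mathcal O_i$, so Proposition 2.2 applies. Thus
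$$\mathbb P(Z\in tE)-2n^{-\beta}\le\mathbb EW_i(t)\le\mathbb P(Z\in tK)+2n^{-\beta}.$$
The set $\mathcal T$ is independent of the second half of the data, and $\log|\mathcal T|\le CL$. Also $|W_i(t)|\le C_pn^{1/2-\beta}$. By Hoeffding's inequality, except with probability $1/(2n)$,
$$\mathbb P(Z\in tE)-\varepsilon/8\le\overline W(t)\le\mathbb P(Z\in tK)+\varepsilon/8\qquad\text{for all }t\in\mathcal T. \tag{8}$$

**Conclusion.** Suppose that (7) and (8) hold. Then $\hat t$ exists, $\hat t\le t_0$, and
$$\mathbb P(Z\in\hat tK)\ge1-\alpha+\varepsilon/8\ge1-\alpha+1/n .$$
This gives (i). It also gives marginal coverage, since the exceptional event has probability at most $1/n$.

By (7), the ratio of $\operatorname{vol}\widehat C(x)$ to $\operatorname{vol}C^\star_{1-\alpha+\varepsilon}(x)$ is at most $2e^{k\delta/2}(1+1/k)^k\le e^{k\delta}$. This is (ii).

Under the hypothesis of (iii), given $X=x$, a dilate of $E(x)$ has the largest probability among sets of at most its volume. Hence $\mathbb P(Z\in\hat tK\mid X)\le\mathbb P(Z\in e^{\delta/2}\hat tE\mid X)$. The right side does not depend on $X$, so averaging shows that it is at least $1-\alpha$. Since $Z\in e^{\delta/2}\hat tE$ implies $Y\in\widehat C(X)$, this proves (iii). $\square$

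### I.6 Proof of Proposition 4.1

Let $v=1/(1-\gamma)$. Take $Y=0$ with probability $\gamma$, and otherwise let $Y$ be uniform on $\{\pm\sqrt v\}^k$. Its mean is $0$ and its covariance is $I$. A nonzero response with $m$ observed coordinates has score $F_m(vm)$. By Cramér's theorem, $1-F_m(vm)=e^{-m\iota+o(m)}$ for some $\iota>0$. With probability tending to one, all $n$ masks have sizes between $pk/2$ and $(1+p)k/2$. For large $k$, all calibration scores are then below $F_k(vk)$, so $C_{\rm full}$ contains no nonzero value of $Y$. $\square$

### I.7 Proof of Theorem 4.2

We use two laws $P_0,P_1$ of $Y$ under which the laws of $\mathcal D$ are at total variation distance less than $1/2$. Run an accurate procedure on data from $P_0$. It satisfies (ii) with probability at least $3/4$, and $P_1(\widehat C)\ge1-\alpha$ with probability greater than $1/4$. Hence some possible output satisfies
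$$P_1(\widehat C)\ge1-\alpha,\qquad\operatorname{vol}\widehat C\le e^{k\delta}\operatorname{vol}C^\star_{1-\alpha+\varepsilon}, \tag{9}$$
where the oracle is computed under $P_0$.

**Part (a).** Given a law on the nonnegative integers, draw $N$ from it, and then draw $N$ independent uniform indices in $[k]$. Start from a uniform point of $[-1,1]^k$, and multiply by $R\ge1$ each coordinate selected at least once. Call the result $Y$. If $N=0$, then $\|Y\|\le\sqrt k$. Given $N\ge1$, the density of $Y$ is at most $2^{-k}/R$.

We construct laws $\pi_\pm$ of $N$ with $\pi_\pm(0)=1-\alpha\pm\varepsilon_0$, whose data are at distance less than $1/2$ for every $R$. Let $\pi_+$ define $P_0$ and $\pi_-$ define $P_1$. If $\varepsilon\le\varepsilon_0$, the volume in (9) is bounded independently of $R$. For large $R$ this contradicts $P_1(\widehat C)\ge1-\alpha$. So $\varepsilon>\varepsilon_0$.

For $p\ge1/2$, take laws on $\{0,1\}$ with $\varepsilon_0=c/\sqrt n$.

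For $p<1/2$, define $b\asymp\log n$ by
$$\exp\Big(\frac1{p^2}-\frac{b(1-p)}{2p}\Big)=\frac1{10\sqrt n}.$$
Let $\varrho=1-1/b$ and
$$h(w)=\frac{1-w}3\exp\Big(\frac b2-\frac b{1-\varrho w}\Big)=\sum_{N\ge0}h_Nw^N .$$
On $|w|<1/\varrho\le2$ we have $\Re\frac1{1-\varrho w}>\frac12$, so $|h|\le1$. Cauchy's estimates give $|h_N|\le\varrho^N$. Also $\sum_Nh_N=0$ and $h_0=e^{-b/2}/3$.

With $\gamma=\min\{\alpha,1-\alpha\}$, choose a law $\pi$ such that $\pi(0)=1-\alpha$ and $\pi(N)\ge\gamma\varrho^N/b$ for all $N$. Then $\pi_\pm(N)=\pi(N)\pm\gamma h_N/b$ are probability laws, and
$$\varepsilon_0=\gamma e^{-b/2}/(3b)\ge c\,n^{-\beta}/\log n .$$

It remains to compare the data. Let $p_1=p+1/b$. All masks have size at most $p_1k$, except with probability $ne^{-2k/b^2}\le1/n$. Given such a mask, the observation can be simulated from the number of draws landing in it. That number is $\mathrm{Bin}(N,|\mathcal O|/k)$, which can in turn be simulated from $\mathrm{Bin}(N,p_1)$.

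Passing from $N$ to $\mathrm{Bin}(N,p_1)$ substitutes $w=1-p_1+p_1\zeta$ in generating functions. Write
$$1-\varrho w=p_2(1-\zeta/R_0),\qquad p_2=1-\varrho(1-p_1)\le p+2/b,\qquad R_0=p_2/(\varrho p_1).$$
For $|\zeta|<R_0$ we have $|w|<1/\varrho$ and
$$|h(w)|\le\exp\Big(\frac b2-\frac b{2p_2}\Big)\le\frac1{10\sqrt n}.$$
So the $m$th term of the thinned sequence $(h_N)$ is at most $R_0^{-m}/(10\sqrt n)$ in modulus. The $m$th term of the thinned sequence $(\varrho^N)$ is $R_0^{-m}/p_2\ge R_0^{-m}$. Thus the thinned $\pi_\pm$ have likelihood ratios within $1\pm1/(10\sqrt n)$ relative to the thinned $\pi$. By Pinsker's inequality, the two datasets are at distance at most $1/5+1/n<1/2$.

**Parts (b) and (c).** We use an oscillating perturbation, as in deconvolution (Fan, 1991). Let $C_3=16/(1-p)$, let $m$ be an integer with $C_3\log n\le m\le k$, and set $\omega^2=C_3\log n/m\le1$. Let $P_1$ be standard Gaussian on the first $m$ coordinates and zero on the others. Put $x_1=F_m^{-1}(1-\alpha)$ and $x_0=x_1-c_1/\omega$, for a small constant $c_1$. Define $P_0$ by
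$$\frac{dP_0}{dP_1}(y)\propto1+\sin\big(\omega(x_0-\|y\|^2)\big).$$

By a Chernoff bound, a mask hides some number $j\ge(1-p)m/2$ of the first $m$ coordinates, except with probability $n^{-2}$. In that case the characteristic function of $\chi_j^2$ bounds the conditional mean of the sine, given the observation, by
$$(1+4\omega^2)^{-j/4}\le e^{-\omega^2j/4}\le n^{-2}.$$
The same computation shows that the normalizing constant is $1+O(n^{-2})$. The datasets are therefore at distance $O(1/n)$.

Let $f_m=F_m'$, extended by zero. For large $m$, Stirling's formula gives $\sup f_m\le C/\sqrt m$, and $f_m(x_0)\ge c/\sqrt m$ uniformly in $c_1\le1$. The identity $f_m''=f_m\big[(\log f_m)''+((\log f_m)')^2\big]$ bounds $\int|f_m''|$ by twice the Fisher information for location, that is, by $1/(m-4)$. Two integrations by parts give
$$\int_0^\infty f_m(x_0-x)\sin(\omega x)\,dx\ge\frac{f_m(x_0)}\omega-\frac1{\omega^2(m-4)} .$$
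Since $\omega\sqrt m=\sqrt{C_3\log n}$, taking $c_1$ small and $n$ large yields
$$P_0(\|Y\|^2\le x_0)\ge1-\alpha+\frac{c-Cc_1}{\omega\sqrt m}-O\Big(\frac1{\log n}\Big)\ge1-\alpha+\frac{c'}{\sqrt{\log n}} .$$
For $\varepsilon\le c'/\sqrt{\log n}$, the oracle in (9) thus has squared radius at most $x_0$.

For (b), take $m=k$. Any set of $P_1$-probability at least $1-\alpha$ has at least the volume of the ball of squared radius $x_1$. For (c), take $m=\lceil C_3\log n\rceil$. Any centered ball of $P_1$-probability at least $1-\alpha$ has squared radius at least $x_1$. In both cases, (9) gives
$$\delta\ge\frac12\log\frac{x_1}{x_0}\ge\frac{c_1}{2\omega x_1}\ge\frac c{\sqrt{m\log n}},$$
which is the claimed bound.

**Part (d).** Let $d=\lceil2\log(nk)/\log(1/p)\rceil$ and $\eta=1/(nk)$. Let $\Sigma_t$ have $\lfloor k/d\rfloor$ diagonal blocks equal to $I_d-(1-t)\mathbf 1\mathbf 1^\top/d$, and be the identity on the remaining coordinates. The model $\Sigma=\Sigma_{\eta^2}$ satisfies (S) with the stated parameters. Take $P_0=N(0,\Sigma_{\eta^2})$ and $P_1=N(0,\Sigma_\eta)$.

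The probability that some block is fully observed in some sample is at most $nkp^d\le\eta$. On an incompletely observed block, the two covariances share their eigenvectors and differ in at most one eigenvalue. That eigenvalue is at least $1/d$ and changes by at most $\eta$. Each such block contributes at most $(\eta d)^2$ to the Kullback–Leibler divergence, for a total of at most $d/(nk)$. So (9) applies.

The smallest set of $P_1$-probability $1-\alpha$ is a $\Sigma_\eta$-ellipsoid. Comparing its volume with that of the oracle gives
$$\delta\ge\frac{\lfloor k/d\rfloor}{2k}\log\frac1\eta-\frac12\log\frac{F_k^{-1}(1-\alpha/2)}{F_k^{-1}(1-\alpha)}\ge\frac{\log(nk)}{4d}-\frac C{\sqrt k}\ge c .\qquad\square$$
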